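# A Short Proof of Nudging Accuracy with Learned Surrogate Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging recovers the state of a dynamical system by steering a model toward observations. Li and Sanz-Alonso proved that, when the model is a learned surrogate, the estimation error decays exponentially down to an explicit floor. Their proof first transfers a squeezing property from the true dynamics to the surrogate, which requires a Lipschitz bound on the model error. We give a shorter, self-contained proof in which this transfer is unnecessary: the nudged trajectory is treated as an approximate solution of the exact-model equation. A sign condition gives bounded global solutions, and one differential inequality gives the theorem. The resulting estimate has a smaller floor and depends on the model error only through its supremum. The same computation covers noisy observations and yields a guarantee for surrogates used without a cutoff.

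## 1 Introduction

Let $u$ solve

$$\dot u=F(u),\qquad u(0)=u_0\in\mathbb R^d, \tag{1.1}$$

and suppose that we see only $I_hu(t)$, where $I_h$ is a linear observation map. The nudging algorithm of Azouani, Olson and Titi [1] estimates $u$ by running a model from an arbitrary state and feeding back the observed discrepancy. If the available model is a surrogate $F_M$ for $F$, the estimate solves

$$\dot v=F_M(v)-\mu I_h(v-u),\qquad v(0)=v_0, \tag{1.2}$$

with a gain $\mu>0$.

The main theorem of Li and Sanz-Alonso [8, Theorem 3.8] states that $v$ approaches $u$ exponentially fast, up to a floor set by the residual $r_M:=F_M-F$. Their proof uses the decomposition

$$F_M(v)-F(u)=\bigl[F_M(v)-F_M(u)\bigr]+r_M(u). \tag{1.3}$$

The bracket calls for a stability estimate on the learned field, and this brings the Lipschitz constant of $r_M$ into both the hypothesis and the rate. We use instead

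$$F_M(v)-F(u)=\bigl[F(v)-F(u)\bigr]+r_M(v). \tag{1.4}$$

Now the bracket is controlled by the assumptions on the true system. Nothing is lost by evaluating the residual at $v$, since the theorem measures it on a ball that contains both trajectories.

### 1.1 Main contributions and outline

- Section 2 proves Theorem 2.6, which contains [8, Theorem 3.8] at full strength. The complete argument is the proof in Subsection 2.3 together with Appendix A. Its only outside input is local existence, uniqueness and continuation for ordinary differential equations. Theorem 2.9 recovers the noisy-observation result [8, Theorem 3.15] under fewer hypotheses.
- Section 3 applies the same computation to learned models. Corollary 3.1 shows that uniform accuracy on a ball chosen before training suffices for tracking, with no cutoff and no accuracy of derivatives.

### 1.2 Related work

**Nudging and model error.** Absorbing the interpolation error into the dissipation is the basic step of [1], and we use it too. Noisy observations were treated in [2], and a misspecified viscosity in [3]. The setting, the cutoff construction and the two theorems reproved here are due to [8]. The closest later result we know is that of Newey and Whitehead [10, Lemma 3.1], on parametric model error. They use the decomposition (1.3), and they assume an absorbing ball and a contraction condition for every model in the family. Ensemble Kalman filters with learned surrogates are analyzed in [12].

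**Perturbation of contracting systems.** The principle behind (1.4) is classical: the error of an approximate solution is controlled by its defect and a one-sided Lipschitz constant of the exact equation. It goes back at least to Dahlquist [4]; see [5, Section I.10]. In control theory it appears as robustness to bounded disturbances [7, Chapter 9], [9], with a stochastic version in [11]. We claim no novelty for this principle or for the energy method. Our contribution is to use it to remove the stability analysis of the surrogate from the proof of [8, Theorem 3.8], and to dispense with the quantitative a priori estimates that precede that proof.

## 2 Nudging accuracy with surrogate dynamics

Subsection 2.1 fixes the assumptions, and Subsection 2.2 provides a ball containing both trajectories. The tracking theorem is proved in Subsection 2.3. Observation noise is added in Subsection 2.4.

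### 2.1 Dynamics, observations and surrogate: setting

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, called the $H$-norm in [8]. Let $A$ be a symmetric positive definite matrix with least eigenvalue $\lambda_1$, and set $\|z\|_V^2:=\langle Az,z\rangle$. Thus $\|z\|_V^2\ge\lambda_1|z|^2$.

**Assumption 2.1 (Dynamics).** *The true field is $F(z)=f-\nu Az-N(z)$, where $f\in\mathbb R^d$, $\nu>0$ and $N$ is locally Lipschitz. For some $\alpha>0$ and $\beta\ge0$,*

$$\nu\|z\|_V^2+\langle N(z),z\rangle\ge\alpha|z|^2-\beta,\qquad z\in\mathbb R^d. \tag{2.1}$$

For $R>0$, we let $C_R\ge0$ be any constant such that

$$-\langle N(z')-N(z),z'-z\rangle\le C_R|z'-z|^2,\qquad |z|,|z'|\le R. \tag{2.2}$$

**Assumption 2.2 (Observations).** *The map $I_h:\mathbb R^d\to\mathbb R^d$ is linear and, with $c_0>0$ and $h\ge0$,*

$$|z-I_hz|\le c_0h\|z\|_V,\qquad z\in\mathbb R^d. \tag{2.3}$$

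We let $C_I$ be any bound on the Euclidean operator norm of $I_h$, and we put

$$\nu_{\rm eff}:=\nu-\tfrac12\mu c_0^2h^2 .$$

**Assumption 2.3 (Cutoff surrogate).** *The surrogate has the form*

$$F_M(z)=\chi(z)\widehat F_M(z)+(1-\chi(z))(f-Bz).$$

*Here $B$ is symmetric positive definite with least eigenvalue $\lambda_B$, the smooth cutoff $\chi$ vanishes outside a closed $V$-ball $K$, and the learned field $\widehat F_M$ is locally Lipschitz on an open set $U\supset K$. The first term is read as zero outside $K$.*

All of these conditions are among the hypotheses of [8, Theorem 3.8]. The one-sided energy bound [8, Assumption 2.3(i)] will not be needed.

### 2.2 Well-posedness and post-absorption ball

Far from the origin, both vector fields point inward. This gives the following statement, proved in Appendix A.

**Proposition 2.4 (Bounded global solutions).** *Let Assumptions 2.1–2.3 hold, and let $\lambda_B>\mu C_I$. For all $u_0,v_0\in\mathbb R^d$, equations (1.1) and (1.2) have unique solutions in $C^1([0,\infty);\mathbb R^d)$, and both solutions are bounded.*

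**Definition 2.5 (Post-absorption ball and residual).** Fix any $T_*\ge0$ and $R_*>0$ such that

$$u(t),v(t)\in\mathcal B_*:=\{z:\|z\|_V\le R_*\}\qquad\text{for all }t\ge T_*,$$

and set

$$C_{\rm sq}:=C_{R_*/\sqrt{\lambda_1}},\qquad \delta_M:=\sup_{\mathcal B_*}|r_M|,\qquad \ell_M:=\operatorname{Lip}(r_M;\mathcal B_*).$$

Such pairs $(T_*,R_*)$ exist by Proposition 2.4. Every pair is allowed, including the one chosen in [8], for which the three constants agree with those defined there.

### 2.3 Tracking under model error

Part (ii) of the next theorem is [8, Theorem 3.8].

**Theorem 2.6 (Exponential tracking).** *In the setting of Proposition 2.4 and Definition 2.5, let $w:=v-u$ and*

$$\kappa:=\frac\mu2+\lambda_1\nu_{\rm eff}-C_{\rm sq}.$$

*(i) If $\nu_{\rm eff}>0$ and $0<\gamma<2\kappa$, then for all $t\ge T_*$,*

$$|w(t)|^2\le e^{-\gamma(t-T_*)}|w(T_*)|^2+\frac{\delta_M^2}{\gamma(2\kappa-\gamma)}\bigl(1-e^{-\gamma(t-T_*)}\bigr). \tag{2.4}$$

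*(ii) In particular, if $\mu c_0^2h^2<\nu$ and $\gamma_M:=\mu-2(C_{\rm sq}+\ell_M)>0$, then for all $t\ge T_*$,*

$$|w(t)|^2\le e^{-\gamma_M(t-T_*)}|w(T_*)|^2+\frac{\delta_M^2}{\lambda_1\nu_{\rm eff}\gamma_M}\bigl(1-e^{-\gamma_M(t-T_*)}\bigr), \tag{2.5}$$

*and hence $\limsup_{t\to\infty}|w(t)|^2\le\delta_M^2/(\lambda_1\nu_{\rm eff}\gamma_M)$.*

*Proof.* Let $t\ge T_*$. Then $u,v\in\mathcal B_*$, so $|u|,|v|\le R_*/\sqrt{\lambda_1}$ and $|r_M(v)|\le\delta_M$. By (1.4) and (2.2),

$$\langle F_M(v)-F(u),w\rangle\le-\nu\|w\|_V^2+C_{\rm sq}|w|^2+\delta_M|w|. \tag{2.6}$$

Squaring (2.3) and dropping $|I_hw|^2$ gives

$$-2\langle I_hw,w\rangle\le c_0^2h^2\|w\|_V^2-|w|^2 .$$

Add $\mu$ times this inequality to twice (2.6). The $V$-terms sum to $-2\nu_{\rm eff}\|w\|_V^2\le-2\lambda_1\nu_{\rm eff}|w|^2$, so

$$2\langle F_M(v)-F(u)-\mu I_hw,\,w\rangle\le-2\kappa|w|^2+2\delta_M|w|\le-\gamma|w|^2+\frac{\delta_M^2}{2\kappa-\gamma}, \tag{2.7}$$

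where the last step completes the square. The left side equals $\frac{d}{dt}|w|^2$. Multiplying by $e^{\gamma t}$ and integrating from $T_*$ proves (i).

For (ii), take $\gamma=\gamma_M$ and note that $2\kappa-\gamma_M=2\lambda_1\nu_{\rm eff}+2\ell_M\ge\lambda_1\nu_{\rm eff}>0$. ∎

**Remark 2.7 (Size of the floor).** The last line shows that the floor in (2.5) can be halved at the same rate. Part (i) does not involve $\ell_M$, and the choice $\gamma=\kappa$ gives $\limsup_{t\to\infty}|w(t)|\le\delta_M/\kappa$ whenever $\nu_{\rm eff}$ and $\kappa$ are positive.

**Remark 2.8 (Comparison with the original proof).** The proof in [8] rests on eight preliminary results and integrates five differential inequalities in all. The present proof has one preliminary result and integrates one inequality. Three things account for the difference.

- The inherited squeezing property [8, Lemma 3.7] is never needed, because $r_M$ is evaluated at only one point.
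- Two finite-time growth estimates and two absorbing estimates [8, Propositions 2.12, 2.13, 3.1 and 3.2, combined in Corollary 3.3] give way to one sign condition. The theorem uses no rate of absorption, and boundedness already implies global existence.
- The remaining preliminaries [8, Lemmas 3.4 and 3.5] survive as the first two displays of the proof.

### 2.4 Noisy observations and stochastic nudging

With white observation noise, modeled as in [2, 8], the nudged system becomes

$$dv=\bigl(F_M(v)-\mu I_h(v-u)\bigr)\,dt+\mu\Gamma_h\,dW_t,\qquad v(0)=v_0, \tag{2.8}$$

where $\Gamma_h\in\mathbb R^{d\times k}$ and $W$ is a standard Brownian motion in $\mathbb R^k$. Since $v$ need no longer remain in a ball, [8] assumes that, for some $C_{M,\rm gl}\ge0$,

$$\langle F_M(z')-F_M(z),z'-z\rangle\le-\nu\|z'-z\|_V^2+C_{M,\rm gl}|z'-z|^2,\qquad z,z'\in\mathbb R^d. \tag{2.9}$$

This hypothesis supplies the analogue of (2.6), and the rest of the computation is unchanged.

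**Theorem 2.9 (Mean-square tracking).** *Let Assumptions 2.1–2.3 and (2.9) hold, with $\nu_{\rm eff}>0$ and $\gamma:=\mu-2C_{M,\rm gl}>0$. Let $\mathcal B_*$ be a ball containing $u(t)$ for all $t\ge T_*$, and let $\delta_M:=\sup_{\mathcal B_*}|r_M|$. Then (2.8) has a unique global strong solution, and $w=v-u$ satisfies, for all $t\ge T_*$,*

$$\mathbb E|w(t)|^2\le e^{-\gamma(t-T_*)}\,\mathbb E|w(T_*)|^2+\frac{1-e^{-\gamma(t-T_*)}}{\gamma}\left(\frac{\delta_M^2}{2\lambda_1\nu_{\rm eff}}+\mu^2\operatorname{Tr}(\Gamma_h\Gamma_h^\top)\right).$$

This implies [8, Theorem 3.15]. It does not require the global dissipativity of the surrogate [8, Assumption 3.11] or the associated restriction on $\mu$. The proof, in Appendix B, needs no stopping times, because a cutoff surrogate is globally Lipschitz.

## 3 From learning errors to nudging accuracy

The ball $\mathcal B_*$ must contain $v$, so it depends on the surrogate and on the cutoff. To read $\delta_M$ as a learning error, [8] requires in addition that $\chi=1$ on this ball. Here we let the tracking estimate itself confine $v$ to a region chosen in advance. The proof is in Appendix C.

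**Corollary 3.1 (Tracking without a cutoff).** *Let Assumptions 2.1 and 2.2 hold, with $\nu_{\rm eff}>0$. Fix $R\ge\sup_{t\ge0}|u(t)|$ and $\rho>|v_0-u_0|$, and set*

$$D:=\{z:|z|<R+\rho\},\qquad \kappa:=\frac\mu2+\lambda_1\nu_{\rm eff}-C_{R+\rho}.$$

*Let $\widehat F_M:D\to\mathbb R^d$ be locally Lipschitz, with $\sup_D|\widehat F_M-F|\le\varepsilon<\kappa\rho$. Then (1.2), with $\widehat F_M$ in place of $F_M$, has a unique global solution in $D$, and*

$$|v(t)-u(t)|^2\le e^{-\kappa t}|v_0-u_0|^2+\frac{\varepsilon^2}{\kappa^2}\bigl(1-e^{-\kappa t}\bigr),\qquad t\ge0. \tag{3.1}$$

**Remark 3.2 (Vector-field and solution-map learning).** If the field is learned directly, $\varepsilon$ is its uniform error. Suppose instead that $\widehat F_M(z)=(\widehat S(z)-z)/\Delta t$, where $\widehat S$ approximates the time-$\Delta t$ solution map $S$. By the triangle inequality one may take

$$\varepsilon=\frac1{\Delta t}\sup_D|\widehat S-S|+\sup_{z\in D}\left|\frac{S(z)-z}{\Delta t}-F(z)\right|.$$

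The second term is a truncation error that does not depend on training. In neither case does an error in the Jacobian appear, in contrast with the criteria of [8, Section 4].

**Example 3.3 (A small oscillatory residual).** Let $\widehat F_M(z)=F(z)+\varepsilon\sin(z_1/\varepsilon^2)e_1$. On every ball about the origin, the residual is bounded by $\varepsilon$ and has Lipschitz constant $1/\varepsilon$. The condition $\gamma_M>0$ therefore forces $\mu>2/\varepsilon$. For fixed $h>0$ and small $\varepsilon$, this is incompatible with $\mu c_0^2h^2<\nu$. Corollary 3.1 applies for all small $\varepsilon$ at any fixed gain with $\nu_{\rm eff}>0$ and $\kappa>0$, and bounds the limiting error by $\varepsilon/\kappa$.

## 4 Conclusions

The tracking theorem of [8] follows from boundedness of the trajectories and one energy inequality for the true dynamics, with the model error entering as a bounded forcing. For noise-free observations, regularity of the surrogate serves only to define the nudged trajectory, and uniform closeness to $F$ determines its accuracy. This suggests seeking sample-complexity guarantees for training on function values alone, a statistical question we have not addressed.

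## A Proof of well-posedness and boundedness

*Proof of Proposition 2.4.* Consider $\dot x=b(t,x)$, with $b$ continuous and locally Lipschitz in $x$ uniformly in $t$. Suppose that $\langle b(t,z),z\rangle\le0$ whenever $t\ge0$ and $|z|\ge R$. Along the unique maximal solution, $|x|$ cannot increase while it exceeds $R$. Hence $|x(t)|\le\max\{R,|x(0)|\}$, and the solution is global.

This applies to $u$, since (2.1) gives

$$\langle F(z),z\rangle\le-\alpha|z|^2+|f||z|+\beta .$$

For $v$, write

$$F_M(z)=f-Bz+G(z),\qquad G(z):=\chi(z)\bigl(\widehat F_M(z)-f+Bz\bigr). \tag{A.1}$$

The map $G$ is locally Lipschitz on $U$ and vanishes outside the compact set $K\subset U$. It is therefore locally Lipschitz and bounded on $\mathbb R^d$, and

$$\langle F_M(z)-\mu I_h(z-u(t)),z\rangle\le-(\lambda_B-\mu C_I)|z|^2+\bigl(|f|+\sup|G|+\mu C_I\sup|u|\bigr)|z|.$$

The right side is independent of $t$ and negative for large $|z|$, so the same argument applies to $v$. ∎

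## B Proof for Subsection 2.4

We use Itô's existence theorem in the following form [6, Chapter 5, Theorems 2.5 and 2.9]. Suppose that the coefficients of a stochastic differential equation are measurable, and are globally Lipschitz and of linear growth in the state, uniformly in time. Then each deterministic initial state gives a unique global strong solution, which has continuous paths and a second moment that is bounded on bounded time intervals.

*Proof of Theorem 2.9.* The truth $u$ is global and bounded by Appendix A, where this part used only Assumption 2.1. The map $G$ in (A.1) is locally Lipschitz with compact support, so $G$ and $F_M$ are globally Lipschitz. Itô's theorem therefore applies to (2.8).

By the moment bound, the drift in Itô's formula for $|w|^2$ is integrable and the stochastic integral is a martingale. Thus $m(t):=\mathbb E|w(t)|^2$ is locally absolutely continuous, and almost everywhere

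$$m'=2\,\mathbb E\langle F_M(v)-F(u)-\mu I_hw,w\rangle+\mu^2\operatorname{Tr}(\Gamma_h\Gamma_h^\top).$$

For $t\ge T_*$, combining (1.3), (2.9) and $|r_M(u)|\le\delta_M$ gives (2.6) with $C_{M,\rm gl}$ in place of $C_{\rm sq}$. The passage from (2.6) to (2.7) is algebraic, so (2.7) holds with the same replacement in $\kappa$. In this case $2\kappa-\gamma=2\lambda_1\nu_{\rm eff}>0$, and so

$$m'\le-\gamma m+\frac{\delta_M^2}{2\lambda_1\nu_{\rm eff}}+\mu^2\operatorname{Tr}(\Gamma_h\Gamma_h^\top)\qquad\text{for a.e. }t\ge T_*.$$

Multiply by $e^{\gamma t}$ and integrate from $T_*$. ∎

## C Proof for Section 3

*Proof of Corollary 3.1.* The hypotheses give $\kappa>0$ and $v_0\in D$. Let $[0,\tau)$ be the maximal interval of existence of $v$ in $D$. On this interval both trajectories lie in $D$, so (2.6) holds with $\widehat F_M$, $C_{R+\rho}$ and $\varepsilon$ in place of $F_M$, $C_{\rm sq}$ and $\delta_M$. Integrating (2.7) from $0$ with $\gamma=\kappa$ gives (3.1) for $t<\tau$. Consequently,

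$$|v(t)|\le R+\max\{|v_0-u_0|,\varepsilon/\kappa\}<R+\rho,\qquad 0\le t<\tau.$$

Thus $v$ stays in a compact subset of $D$, and $\tau=\infty$. ∎
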